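\documentclass{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmicx}
\usepackage{enumitem}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\rank}{rank}
\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the two-grid identity for SPSD systems]{A short proof of the two-grid convergence identity for symmetric positive semidefinite systems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{Primary 65F10, 65N55; Secondary 15A18}

\keywords{two-grid methods, semidefinite systems, convergence factor, Rayleigh quotient}

\begin{abstract}
X.~Xu expressed the convergence factor of a two-grid method for a symmetric positive semidefinite system through one eigenvalue of an explicit matrix. We give a short proof of this identity from the Cauchy--Schwarz inequality and Rayleigh's principle. The proof factors out the coarse space and the null space together, and it does not need the hypothesis that the method is a strict contraction. Combined with the Pythagorean theorem, the same argument gives Xu's estimate for inexact coarse solvers.
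\end{abstract}

\maketitle

\section{Introduction}

A two-grid method for $A\mathbf{u}=\mathbf{f}$ applies a smoother $M$ and then corrects the result in the range of a prolongation $P$. When $A$ is symmetric positive definite (SPD), the energy norm of its error propagation matrix $E_{\rm TG}$ is given by the identity of Falgout, Vassilevski, and Zikatanov~\cite{FVZ2005}; see also~\cite{XZ2002,Zikatanov2008}.

Neumann problems and graph Laplacians give matrices that are only symmetric positive semidefinite (SPSD), and then the null space $\mathcal{N}(A)$ enters the analysis. The identities for subspace correction in~\cite{LWXZ2008,ParkXu2025} contain an extra infimum over $\mathcal{N}(A)$. The two-grid results of~\cite{Notay2016} and~\cite[Theorem~5.3]{XZ2017} assume a relation between $\mathcal{N}(A)$ and the coarse space. With no such relation, X.~Xu~\cite[Theorem~3.3]{Xu2024} proved that
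\begin{equation}\label{intro-identity}
\|E_{\rm TG}\|_{A}=\sqrt{1-\lambda_{n-r+s+1}\big(\widetilde{M}A(I-\Pi_{A})\big)}.
\end{equation}
Here $n$ is the order of $A$, the integers $r$ and $s$ are the ranks of $A$ and $P^{T}AP$, the matrix $\widetilde{M}$ is the symmetrized smoother, and $\Pi_{A}$ is the coarse-grid projector. The proof, like that of its SPD forerunner~\cite[Theorem~3.1]{Xu2021}, follows the spectrum of the symmetrized two-grid cycle through cyclic permutations and block decompositions. Singularity adds a separate null space analysis, which uses the hypothesis $\|E_{\rm TG}\|_{A}<1$.

Our proof uses $B=A(I-\Pi_{A})$ itself to define an inner product. The null space of $B$ is the sum of the coarse space and $\mathcal{N}(A)$, and its dimension is $n-r+s$. The matrix $\widetilde{M}B$ in~\eqref{intro-identity} vanishes on this space and is self-adjoint on the quotient by it. By the Cauchy--Schwarz inequality, the minimum of its Rayleigh quotient there is $1-\|E_{\rm TG}\|_{A}^{2}$, which gives~\eqref{intro-identity}. This route has three advantages.
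\begin{itemize}[leftmargin=0.85cm]
\item It needs no matrix square root, no cyclic permutation of factors, and no information on the spectrum or null space of the two-grid cycle.
\item It does not assume $\|E_{\rm TG}\|_{A}<1$, and the singularity of $A$ affects only one dimension count.
\item One lemma supplies both~\eqref{intro-identity} and the two spectral constants in the inexact estimate~\cite[Theorem~4.3]{Xu2024}, which were derived there by separate arguments.
\end{itemize}

The tools are classical. Passing from presmoothing to postsmoothing by taking an adjoint belongs to the variational theory of multigrid; see~\cite{McCormickRuge1982} and the account in~\cite[Section~2.1]{BMSS2019}. A Rayleigh quotient of the symmetrized smoother on a complement of the coarse space occurs in the proof of~\cite[Theorem~5.3]{XZ2017} and, for definite matrices, in~\cite[Section~2]{GN2019}. These are the arguments closest to ours. The matrix $B$ is familiar from deflation, whose relation to two-grid methods is studied in~\cite{TMNV2010}. Our contribution is to combine these ideas on the quotient by $\mathcal{N}(B)$; the identity and the inexact estimate themselves are due to X.~Xu.

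Section~\ref{sec:pre} describes the method and finds $\mathcal{N}(B)$. Section~\ref{sec:exact} proves~\eqref{intro-identity}, Section~\ref{sec:inexact} treats inexact coarse solvers, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

All matrices are real, and the notation agrees with~\cite{Xu2024}.
\begin{itemize}[leftmargin=0.9cm]
\item[--] $\mathcal{R}(X)$, $\mathcal{N}(X)$, and $X^{\dagger}$ are the range, null space, and Moore--Penrose inverse of $X$.
\item[--] If $X$ has real spectrum, then $\lambda_{1}(X)\leq\lambda_{2}(X)\leq\cdots$ are its eigenvalues, repeated according to algebraic multiplicity.
\item[--] If $B$ is SPSD, then $\|\mathbf{v}\|_{B}:=\sqrt{\mathbf{v}^{T}B\mathbf{v}}$. This seminorm vanishes exactly on $\mathcal{N}(B)$.
\end{itemize}
For a nonzero SPSD matrix $B$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{CS}
\|\mathbf{y}\|_{B}=\sup_{\|\mathbf{x}\|_{B}=1}\mathbf{x}^{T}B\mathbf{y}.
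\end{equation}
Indeed, both sides are zero if $B\mathbf{y}=0$, and otherwise $\mathbf{x}=\mathbf{y}/\|\mathbf{y}\|_{B}$ attains the supremum.

Fix a nonzero SPSD matrix $A\in\mathbb{R}^{n\times n}$, a vector $\mathbf{f}\in\mathcal{R}(A)$, and any solution $\mathbf{u}$ of $A\mathbf{u}=\mathbf{f}$. For $X\in\mathbb{R}^{n\times n}$, put
\begin{displaymath}
\|X\|_{A}:=\sup_{\|\mathbf{v}\|_{A}=1}\|X\mathbf{v}\|_{A}.
\end{displaymath}
We call $T\in\mathbb{R}^{n\times n}$ an \textit{$A$-orthogonal projector} if $T^{2}=T$ and $AT=T^{T}A$. Then $AT=T^{T}AT$ is SPSD, and $I-T$ is also an $A$-orthogonal projector. Hence
\begin{equation}\label{Pyth}
\|T\mathbf{v}\|_{A}=\|\mathbf{v}\|_{AT} \quad\text{and}\quad \|T\mathbf{v}\|_{A}^{2}+\|(I-T)\mathbf{v}\|_{A}^{2}=\|\mathbf{v}\|_{A}^{2}.
\end{equation}

We study Algorithm~\ref{alg:TG} under the following two assumptions of~\cite{Xu2024}.
\begin{itemize}[leftmargin=1.5cm]
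\item[\textbf{(A1):}] The smoother $M\in\mathbb{R}^{n\times n}$ satisfies $\|I-MA\|_{A}\leq 1$.
\item[\textbf{(A2):}] The prolongation $P\in\mathbb{R}^{n\times n_{\rm c}}$ satisfies $A_{\rm c}:=P^{T}AP\neq 0$.
\end{itemize}
Neither $M$ nor $P$ needs to have full rank.

\begin{algorithm}[!htbp]
\caption{\ Two-grid cycle with exact coarse solver.}\label{alg:TG}
\begin{algorithmic}[1]
\State $\mathbf{u}^{(1)}\gets\mathbf{u}^{(0)}+M(\mathbf{f}-A\mathbf{u}^{(0)})$
\State $\mathbf{r}_{\rm c}\gets P^{T}(\mathbf{f}-A\mathbf{u}^{(1)})$
\State $\mathbf{e}_{\rm c}\gets A_{\rm c}^{\dagger}\mathbf{r}_{\rm c}$
\State $\mathbf{u}_{\rm TG}\gets\mathbf{u}^{(1)}+P\mathbf{e}_{\rm c}$
\end{algorithmic}
\end{algorithm}

For any initial guess $\mathbf{u}^{(0)}$, we have $\mathbf{u}-\mathbf{u}_{\rm TG}=E_{\rm TG}(\mathbf{u}-\mathbf{u}^{(0)})$, where
\begin{displaymath}
E_{\rm TG}:=(I-\Pi_{A})(I-MA) \quad\text{and}\quad \Pi_{A}:=PA_{\rm c}^{\dagger}P^{T}A.
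\end{displaymath}
We also set
\begin{displaymath}
r:=\rank(A), \qquad s:=\rank(A_{\rm c}), \qquad \widetilde{M}:=M+M^{T}-MAM^{T}.
\end{displaymath}
Expanding the square shows that
\begin{equation}\label{energy}
\|(I-M^{T}A)\mathbf{w}\|_{A}^{2}=\|\mathbf{w}\|_{A}^{2}-(A\mathbf{w})^{T}\widetilde{M}(A\mathbf{w}) \quad \forall\,\mathbf{w}\in\mathbb{R}^{n}.
\end{equation}

The index in~\eqref{intro-identity} comes from the next lemma.

\begin{lemma}\label{lem:null}
The matrix $\Pi_{A}$ is an $A$-orthogonal projector, and the space
\begin{equation}\label{null}
\mathcal{N}\big(A(I-\Pi_{A})\big)=\mathcal{R}(P)+\mathcal{N}(A)
\end{equation}
has dimension $n-r+s$.
\end{lemma}

\begin{proof}
The first claim holds because $A_{\rm c}^{\dagger}$ is symmetric and $A_{\rm c}^{\dagger}A_{\rm c}A_{\rm c}^{\dagger}=A_{\rm c}^{\dagger}$. The SPSD matrix $B=A(I-\Pi_{A})$ vanishes on $\mathcal{N}(A)$, and also on $\mathcal{R}(P)$, since $P^{T}BP=A_{\rm c}-A_{\rm c}A_{\rm c}^{\dagger}A_{\rm c}=0$. Conversely, $B\mathbf{v}=0$ implies $\mathbf{v}=\Pi_{A}\mathbf{v}+(I-\Pi_{A})\mathbf{v}\in\mathcal{R}(P)+\mathcal{N}(A)$. Finally, $A$ maps this sum onto $\mathcal{R}(AP)$ with kernel $\mathcal{N}(A)$, and $\rank(AP)=s$ because $\mathcal{N}(AP)=\mathcal{N}(A_{\rm c})$.
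\end{proof}

\section{Convergence factor of Algorithm~\ref{alg:TG}}\label{sec:exact}

We compute the seminorm of a smoothing step followed by an arbitrary $A$-orthogonal projector. The generality costs nothing and will be used in Section~\ref{sec:inexact}.

\begin{lemma}\label{lem:key}
Let $T$ be an $A$-orthogonal projector with $B:=AT\neq 0$, and let $d=\dim\mathcal{N}(B)$. Then the eigenvalues of $\widetilde{M}B$ are real and nonnegative, and
\begin{displaymath}
\|T(I-MA)\|_{A}^{2}=1-\lambda_{d+1}(\widetilde{M}B).
\end{displaymath}
\end{lemma}

\begin{proof}
Since $B=T^{T}A$, we have
\begin{displaymath}
\mathbf{x}^{T}B(I-MA)\mathbf{v}=\mathbf{v}^{T}A(I-M^{T}A)T\mathbf{x}.
\end{displaymath}
Take the supremum over $\|\mathbf{x}\|_{B}=\|\mathbf{v}\|_{A}=1$, using~\eqref{CS} in $\mathbf{x}$ on the left and in $\mathbf{v}$ on the right. As $\|\mathbf{y}\|_{B}=\|T\mathbf{y}\|_{A}$, the result is
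\begin{displaymath}
\|T(I-MA)\|_{A}=\sup_{\|\mathbf{x}\|_{B}=1}\|(I-M^{T}A)T\mathbf{x}\|_{A}.
\end{displaymath}
Now~\eqref{energy} with $\mathbf{w}=T\mathbf{x}$ gives
\begin{equation}\label{Rayleigh}
\|T(I-MA)\|_{A}^{2}=1-\mu, \quad\text{where}\quad \mu:=\inf_{\|\mathbf{x}\|_{B}=1}\mathbf{x}^{T}B\widetilde{M}B\mathbf{x}.
\end{equation}
By~\eqref{Pyth} and \textbf{(A1)}, the left side is at most $1$, so $\mu\geq 0$.

The matrix $\widetilde{M}B$ vanishes on $\mathcal{N}(B)$. Its eigenvalues therefore consist of $d$ zeros and the eigenvalues of the map that it induces on $\mathbb{R}^{n}/\mathcal{N}(B)$. On this quotient, $\mathbf{x}^{T}B\mathbf{y}$ is an inner product, and the induced map is self-adjoint because $B\widetilde{M}B$ is symmetric. So its eigenvalues are real, and by Rayleigh's principle the least of them is $\mu$. Since $\mu\geq 0$, we conclude that $\lambda_{d+1}(\widetilde{M}B)=\mu$.
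\end{proof}

If $s=r$, then $A(I-\Pi_{A})=0$ by Lemma~\ref{lem:null}, and so $\|E_{\rm TG}\|_{A}=0$. In all other cases we obtain Xu's identity.

\begin{theorem}\label{thm:identity}
Assume {\rm\textbf{(A1)}}, {\rm\textbf{(A2)}}, and $s<r$. Then
\begin{equation}\label{identity}
\|E_{\rm TG}\|_{A}=\sqrt{1-\lambda_{n-r+s+1}\big(\widetilde{M}A(I-\Pi_{A})\big)}.
\end{equation}
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:key} to $T=I-\Pi_{A}$, for which $d=n-r+s<n$ by Lemma~\ref{lem:null}.
\end{proof}

\begin{remark}
The proof in~\cite{Xu2024} first passes to the Euclidean norm by means of $A^{\frac{1}{2}}$. It then shows that an auxiliary matrix $F_{\rm TG}$, which represents the symmetrized cycle, has null space $\mathcal{N}(A)$, and diagonalizes it. A cyclic permutation and a second orthogonal change of basis lead to a block triangular matrix. The positive eigenvalues of one block are counted and compared with the $s$ unit eigenvalues of the other, and a further permutation gives~\eqref{identity}. This bookkeeping arises because $\mathcal{N}(A)$ and the coarse space contribute to opposite ends of the spectrum of $F_{\rm TG}$. Both lie in $\mathcal{N}(B)$, so a single quotient removes them.
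\end{remark}

\begin{remark}
Assumption \textbf{(A1)} was used only for the sign of $\mu$. Thus, for an arbitrary $M$ and $s<r$, the identity~\eqref{identity} holds whenever $\|E_{\rm TG}\|_{A}\leq 1$. If $\|E_{\rm TG}\|_{A}>1$, then $\mu<0$, and it holds with $\lambda_{1}$ in place of $\lambda_{n-r+s+1}$.
\end{remark}

The other forms of the identity in~\cite[Corollaries~3.5 and~3.6]{Xu2024} need no further rank computation.

\begin{corollary}
The index $n-r+s+1$ in~\eqref{identity} equals
\begin{displaymath}
\dim\big(\mathcal{R}(P)+\mathcal{N}(A)\big)+1=n-r+\rank(P)-\dim\big(\mathcal{R}(P)\cap\mathcal{N}(A)\big)+1.
\end{displaymath}
In particular, it equals $\rank(P)+1$ when $\mathcal{N}(A)\subseteq\mathcal{R}(P)$.
\end{corollary}

\begin{proof}
Combine Lemma~\ref{lem:null} with the dimension formula for a sum of subspaces.
\end{proof}

\section{An inexact version of Algorithm~\ref{alg:TG} and its convergence}\label{sec:inexact}

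Suppose now that the third step of Algorithm~\ref{alg:TG} returns an approximation $\hat{\mathbf{e}}_{\rm c}$ to $\mathbf{e}_{\rm c}$, which may depend nonlinearly on $\mathbf{r}_{\rm c}$. The output becomes
\begin{displaymath}
\mathbf{u}_{\rm ITG}:=\mathbf{u}^{(1)}+P\hat{\mathbf{e}}_{\rm c}.
\end{displaymath}
The estimate for this method involves the constants
\begin{displaymath}
\sigma:=\lambda_{n-r+1}(\widetilde{M}A) \quad\text{and}\quad \delta:=\lambda_{n-s+1}(\widetilde{M}A\Pi_{A}).
\end{displaymath}
The matrix $A\Pi_{A}$ has rank $s$, since it contains the factor $A_{\rm c}^{\dagger}$ and $P^{T}A\Pi_{A}P=A_{\rm c}$. Hence Lemma~\ref{lem:key}, with $T=I$ and with $T=\Pi_{A}$, shows that $\sigma,\delta\geq 0$ and
\begin{equation}\label{constants}
\|I-MA\|_{A}^{2}=1-\sigma, \qquad \|\Pi_{A}(I-MA)\|_{A}^{2}=1-\delta.
\end{equation}

\begin{theorem}\label{thm:inexact}
Assume {\rm\textbf{(A1)}} and {\rm\textbf{(A2)}}. Suppose that, for some $\rho,\varepsilon\in[0,1)$,
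\begin{displaymath}
\|\mathbf{u}-\mathbf{u}_{\rm TG}\|_{A}\leq\rho\|\mathbf{u}-\mathbf{u}^{(0)}\|_{A} \quad\text{and}\quad \|\mathbf{e}_{\rm c}-\hat{\mathbf{e}}_{\rm c}\|_{A_{\rm c}}\leq\varepsilon\|\mathbf{e}_{\rm c}\|_{A_{\rm c}}.
\end{displaymath}
Then
\begin{equation}\label{inexact}
\|\mathbf{u}-\mathbf{u}_{\rm ITG}\|_{A}\leq\sqrt{\rho^{2}+\varepsilon^{2}\big(1-\max\{\rho^{2}+\sigma,\,\delta\}\big)}\,\|\mathbf{u}-\mathbf{u}^{(0)}\|_{A}.
\end{equation}
\end{theorem}

\begin{proof}
Let $\mathbf{e}=\mathbf{u}-\mathbf{u}^{(0)}$ and $\mathbf{w}=(I-MA)\mathbf{e}$, so that $P\mathbf{e}_{\rm c}=\Pi_{A}\mathbf{w}$. Put
\begin{displaymath}
a=\|(I-\Pi_{A})\mathbf{w}\|_{A}^{2}=\|\mathbf{u}-\mathbf{u}_{\rm TG}\|_{A}^{2} \quad\text{and}\quad b=\|\Pi_{A}\mathbf{w}\|_{A}^{2}=\|\mathbf{e}_{\rm c}\|_{A_{\rm c}}^{2}.
\end{displaymath}
By~\eqref{Pyth}, $a+b=\|\mathbf{w}\|_{A}^{2}$. By~\eqref{null} and symmetry, $P^{T}A(I-\Pi_{A})=0$. The two terms of
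\begin{displaymath}
\mathbf{u}-\mathbf{u}_{\rm ITG}=(I-\Pi_{A})\mathbf{w}+P(\mathbf{e}_{\rm c}-\hat{\mathbf{e}}_{\rm c})
\end{displaymath}
are thus $A$-orthogonal, and
\begin{displaymath}
\|\mathbf{u}-\mathbf{u}_{\rm ITG}\|_{A}^{2}=a+\|\mathbf{e}_{\rm c}-\hat{\mathbf{e}}_{\rm c}\|_{A_{\rm c}}^{2}\leq a+\varepsilon^{2}b.
\end{displaymath}
If $\|\mathbf{e}\|_{A}=0$, then $\mathbf{w}=\mathbf{e}$ and $a=b=0$, so~\eqref{inexact} holds. Otherwise, the hypothesis and~\eqref{constants} give
\begin{displaymath}
a\leq\rho^{2}\|\mathbf{e}\|_{A}^{2}, \qquad b\leq(1-\delta)\|\mathbf{e}\|_{A}^{2}, \qquad a+b\leq(1-\sigma)\|\mathbf{e}\|_{A}^{2}.
\end{displaymath}
Therefore $a+\varepsilon^{2}b=(1-\varepsilon^{2})a+\varepsilon^{2}(a+b)$ is bounded by both
\begin{displaymath}
\big(\rho^{2}+\varepsilon^{2}(1-\delta)\big)\|\mathbf{e}\|_{A}^{2} \quad\text{and}\quad \big(\rho^{2}+\varepsilon^{2}(1-\rho^{2}-\sigma)\big)\|\mathbf{e}\|_{A}^{2}.
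\end{displaymath}
The smaller bound gives~\eqref{inexact}.
\end{proof}

\begin{remark}
In~\cite[Theorem~4.3]{Xu2024}, the estimate~\eqref{inexact} is stated with a constant $\delta_{\rm TG}$ in place of $\delta$. It is defined to be $\delta$ if
\begin{displaymath}
\mathcal{N}\big(A^{\frac{1}{2}}\widetilde{M}A^{\frac{1}{2}}\big)\cap\mathcal{R}\big(A^{\frac{1}{2}}P\big)=\{0\},
\end{displaymath}
and $0$ otherwise. The two constants always agree. Indeed, suppose that the intersection contains $A^{\frac{1}{2}}\mathbf{x}\neq 0$ with $\mathbf{x}\in\mathcal{R}(P)$, and let $B=A\Pi_{A}$. Then $B\mathbf{x}=A\mathbf{x}\neq 0$ by~\eqref{null}, and $\mathbf{x}^{T}B\widetilde{M}B\mathbf{x}=0$. Hence $\delta=0$ by~\eqref{Rayleigh}.
\end{remark}

\section{Conclusions}\label{sec:con}

The two-grid identity for SPSD systems is Rayleigh's principle on the quotient of $\mathbb{R}^{n}$ by $\mathcal{R}(P)+\mathcal{N}(A)$, and its eigenvalue index records the dimension of that subspace. Applying Lemma~\ref{lem:key} to the three projectors $I-\Pi_{A}$, $\Pi_{A}$, and $I$ yields all the spectral quantities in the two theorems of~\cite{Xu2024}. Both theorems hold under \textbf{(A1)} and \textbf{(A2)}, with no need for the additional standing hypothesis $\|E_{\rm TG}\|_{A}<1$.

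\begin{thebibliography}{99}

\bibitem{BMSS2019}
J.~Brannick, S.~P. MacLachlan, J.~B. Schroder, and B.~S. Southworth, \emph{The role of energy minimization in algebraic multigrid interpolation}, arXiv:1902.05157, 2019.

\bibitem{FVZ2005}
R.~D. Falgout, P.~S. Vassilevski, and L.~T. Zikatanov, \emph{On two-grid convergence estimates}, Numer. Linear Algebra Appl. \textbf{12} (2005), 471--494.

\bibitem{GN2019}
L.~Garc\'{\i}a Ramos and R.~Nabben, \emph{On optimal algebraic multigrid methods}, arXiv:1906.01381, 2019.

\bibitem{LWXZ2008}
Y.-J. Lee, J.~Wu, J.~Xu, and L.~T. Zikatanov, \emph{A sharp convergence estimate for the method of subspace corrections for singular systems of equations}, Math. Comp. \textbf{77} (2008), 831--850.

\bibitem{McCormickRuge1982}
S.~F. McCormick and J.~W. Ruge, \emph{Multigrid methods for variational problems}, SIAM J. Numer. Anal. \textbf{19} (1982), 924--929.

\bibitem{Notay2016}
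Y.~Notay, \emph{Algebraic two-level convergence theory for singular systems}, SIAM J. Matrix Anal. Appl. \textbf{37} (2016), 1419--1439.

\bibitem{ParkXu2025}
J.~Park and J.~Xu, \emph{Auxiliary space theory for the analysis of iterative methods for semidefinite linear systems}, arXiv:2509.07179, 2025.

\bibitem{TMNV2010}
J.~M. Tang, S.~P. MacLachlan, R.~Nabben, and C.~Vuik, \emph{A comparison of two-level preconditioners based on multigrid and deflation}, SIAM J. Matrix Anal. Appl. \textbf{31} (2010), 1715--1739.

\bibitem{XZ2002}
J.~Xu and L.~T. Zikatanov, \emph{The method of alternating projections and the method of subspace corrections in Hilbert space}, J. Amer. Math. Soc. \textbf{15} (2002), 573--597.

\bibitem{XZ2017}
J.~Xu and L.~T. Zikatanov, \emph{Algebraic multigrid methods}, Acta Numer. \textbf{26} (2017), 591--721.

\bibitem{Xu2021}
X.~Xu, \emph{A new convergence analysis of two-level hierarchical basis methods}, arXiv:2102.08600, 2021. Also circulated as \emph{A new characterization of the convergence factor of two-level methods}.

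\bibitem{Xu2024}
X.~Xu, \emph{Convergence analysis of two-grid methods for symmetric positive semidefinite systems}, arXiv:2409.09442, 2024. Statement numbers refer to the version with this title.

\bibitem{Zikatanov2008}
L.~T. Zikatanov, \emph{Two-sided bounds on the convergence rate of two-level methods}, Numer. Linear Algebra Appl. \textbf{15} (2008), 439--454.

\end{thebibliography}

\end{document}
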